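# Sample Complexity of Fully Connected Networks: Is Gaussian Initialization Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with a fully connected input layer and Gaussian initial weights is rotation invariant under gradient descent. It therefore needs $\Omega(d)$ examples to learn one of $d$ Gaussian features, and $\Omega(d^2)$ examples on a task that convolutional networks learn from $O(1)$. The uniform initializations common in practice share only their first few moments with the Gaussian, so these arguments do not apply to them. We determine what remains of both bounds for a class of initializations that includes all log-concave laws. For a single feature, we find the optimal sample complexity up to constant factors at every polynomial width $m$. It is a staircase in $m$, with one step for each nonzero cumulant of the initialization. Under uniform initialization it is of order $d$ for $m\le d$, of order $d^{4/3}m^{-1/3}$ for $d\le m\le d^3$, and of order $d^{1/3}$ for $d^3\le m\le d^{13/3}$. The lower bound holds for every architecture and training time, and an explicit network attains it in one gradient step. For the convolutional task, every non-Gaussian initialization in the class reduces the optimal sample complexity to $\Theta(d)$, already at width $O(d)$.

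## 1 Introduction

Rotation invariance (Ng, 2004) is one of the few tools for proving sample complexity lower bounds for neural networks without analyzing their training dynamics. Consider a network $x\mapsto F(Wx;\theta)$ on $\mathbb R^d$, where $W\in\mathbb R^{m\times d}$ is a fully connected input layer of width $m$ and $F(\cdot\,;\theta)$ stands for everything above it. Suppose that the initial weights satisfy

$$
WU\overset{d}{=}W\quad\text{for every orthogonal matrix }U. \tag{1}
$$

Then gradient descent treats all orthonormal bases of $\mathbb R^d$ alike, so it cannot benefit from a target being simple in one of them. Two well-known consequences hold for Gaussian inputs and every $F$. First, after $n$ examples of the target $x_1$, the square loss on a new input is at least $1-n/d$ (Warmuth et al., 2021). Second, learning which half of $x$ has the larger norm takes $\Omega(d^2)$ examples, whereas a convolutional network needs $O(1)$ (Li et al., 2021).

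For independent weights, (1) forces the Gaussian law. However, standard software often draws the weights from a uniform law (Glorot and Bengio, 2010) or a truncated normal law. A row of $W$ then has a rotation invariant covariance but not a rotation invariant distribution.

This restriction has been noted in both lines of work. Dereziński and Warmuth (2014) conjectured that a single feature is hard for gradient-trained networks, with no assumption such as (1). Warmuth et al. (2021) list the assumption first among the shortcomings of their method, and without it they treat only linear networks with at most two layers. Li et al. (2021) name non-spherical initialization as a case that their quadratic bound misses. For that case they prove an $\Omega(d)$ bound on a different task. Our first question is therefore:

- How many examples does a fully connected network need to learn a single feature when its initial weights are i.i.d. but not Gaussian?

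We answer this up to constant factors at every polynomial width. Let $\ell+1<L+1$ be consecutive orders at which the initialization has a nonzero cumulant. For $d^\ell\le m\le d^L$, Corollary 1 shows that the answer is

$$
n_*=\min\big\{d^{1/\ell},\ d\,(d/m)^{1/L}\big\}. \tag{2}
$$

With fewer than $cn_*$ examples no network does appreciably better than predicting zero. With $Cn_*$ examples an explicit network has small risk after one gradient step. In particular, under a non-Gaussian initialization the $\Omega(d)$ bound holds for all architectures if and only if $m=O(d)$. Table 1 shows the first steps of (2) for the uniform law.

**Table 1.** Optimal sample complexity $\Theta(d^{\,b})$ for a single feature at width $m=d^{\,a}$ under uniform initialization. Under Gaussian initialization, $b=1$ for every $a$.

| $a$ | $[0,1]$ | $[1,3]$ | $[3,\frac{13}3]$ | $[\frac{13}3,5]$ | $[5,\frac{33}5]$ | $[\frac{33}5,7]$ |
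|---|---|---|---|---|---|---|
| $b$ | $1$ | $\frac{4-a}3$ | $\frac13$ | $\frac{6-a}5$ | $\frac15$ | $\frac{8-a}7$ |

The linear bound thus survives at widths proportional to $d$. One may hope for the same of the quadratic bound, which is our second question:

- Does the $\Omega(d^2)$ separation from convolutional networks hold for non-Gaussian i.i.d. initializations?

It does not. Theorem 4 shows that width $O(d)$ and $O(d)$ examples suffice under every non-Gaussian law in our class, however many Gaussian moments the law matches. It also shows that $\Omega(d)$ examples remain necessary.

Symmetry arguments have been extended to other groups (Abbe and Boix-Adserà, 2022), to noisy regression (Warmuth et al., 2024), and to logistic models (Ghosh et al., 2026). These results all require an exact symmetry. An i.i.d. initialization does retain permutation symmetry, but this gives nothing for our first question, because a permutation invariant algorithm can identify a Gaussian feature from one example. Abbe et al. (2025) show that Rademacher and Gaussian initializations can behave very differently when learning high-degree parities. Their negative results concern the progress of gradient descent, whereas ours bound the information available to the network. Our proofs use tools from Stein's method and independent component analysis, which are credited where they appear.

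Section 2 develops a lower bound that needs only approximate invariance. Section 3 answers the two questions, and Section 4 discusses the scope of the answers. Proofs not given in the main text are in the Supplementary Material.

### 1.1 Notation

We write $[d]=\{1,\dots,d\}$ and use $e_j$ for the standard basis vectors. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The class $C_b^\infty$ consists of the bounded smooth functions whose derivatives are all bounded. The positive constants $c$ and $C$ may change between occurrences. They never depend on $n$, $m$ or $d$.

## 2 A general framework

### 2.1 Model setting and dense learners

The training inputs $X_1,\dots,X_n$ and the test input $x$ are i.i.d. $\mathcal N(0,I_d)$, with $n\ge1$. The labels are $y_i=f(X_i)$ for a target $f$. Let $X\in\mathbb R^{n\times d}$ have rows $X_i^\top$, put $N=n+1$, and define

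$$
A=\begin{pmatrix}X\\ x^\top\end{pmatrix}=(a_1,\dots,a_d)\in\mathbb R^{N\times d}.
$$

The columns $a_j$ are i.i.d. $\mathcal N(0,I_N)$, and the last coordinate of $a_j$ is $x_j$.

The initial matrix $W$ is independent of $A$ and has i.i.d. entries with law $\nu$. Its rows are $w^{(1)},\dots,w^{(m)}$, and $w$ denotes a generic row. The initial value of $\theta$ and all other algorithmic randomness are collected in a variable $\omega$ independent of $(A,W)$. The scale of the initialization can be absorbed into $F$ and the step sizes, so we normalize it. We assume:

- **(I1)** $\nu$ has mean $0$ and variance $1$, and satisfies a Poincaré inequality $\operatorname{Var}_\nu h\le C_P\,\mathbb E_\nu (h')^2$ for smooth $h\in L^2(\nu)$.
- **(I2)** $\nu$ has a density of bounded variation.

Every standardized log-concave law satisfies both conditions, since its density is bounded and unimodal and it obeys a Poincaré inequality (Bobkov, 1999). This covers the uniform, truncated normal and Laplace laws. Condition (I1) implies exponential tails, so all cumulants $\kappa_r$ of $\nu$ exist.

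The gradient of the loss on $X_i$ with respect to the input layer has the form $\mathsf g X_i^\top$. The vector $\mathsf g$ depends on the example only through its label and its current preactivations. By induction, the input layer after $t$ steps is $W_t=c_tW+\Gamma_tX$, where the scalar $c_t$, the matrix $\Gamma_t$ and $\theta_t$ are functions of $(XX^\top,WX^\top,y,\omega)$. This is true for any differentiable loss, mini-batch schedule, step sizes, momentum and weight decay. Hence the final prediction has the form

$$
\widehat y=\mathcal T(AA^\top,\ WA^\top,\ y,\ \omega). \tag{3}
$$

We call any measurable rule of the form (3) a *dense learner of width $m$*. Our lower bounds hold for all dense learners. Our upper bounds are attained by smooth networks trained by gradient descent on the square loss.

### 2.2 General framework for lower bounds

A simple way to avoid (1) is to reveal $W$ to the learner. The learner then knows $n+m$ linear measurements of $x$, which gives the bound $1-(n+m)/d$ for the target $x_1$. This says nothing once $m\ge d$.

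We instead move the test input along directions that the learner can barely detect. Let $V=V(A)\in\mathbb R^{d\times d}$ be a matrix whose columns are these directions. Call $V$ *regular* if it is bounded and locally Lipschitz, with derivatives bounded by a polynomial in $\|A\|_F$. Its Gaussian divergence $\delta(V)\in\mathbb R^d$ is defined by

$$
\delta(V)_i=\sum_{j\in[d]}\Big(x_jV_{ji}-\frac{\partial V_{ji}}{\partial x_j}\Big).
$$

**Theorem 1.** *Let the entries of $W$ be i.i.d. with finite variance. Suppose that a regular $V$ satisfies the following for some $\alpha,\beta,\gamma>0$.*

1. *(Exact invariance of inner products) $AV=0$.*
2. *(Approximate invariance of one neuron) There is a random vector $S\in\mathbb R^d$, defined jointly with $(A,w)$, such that $\mathbb E\|S\|^2\le\gamma$ and, for almost every $A$ and all $g\in C_b^\infty(\mathbb R^N)$,*
$$
\mathbb E\big[V^\top w\;\partial_Ng(Aw)\mid A\big]=\mathbb E\big[S\,g(Aw)\mid A\big].
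$$
3. *(Nondegeneracy) $\mathbb E\operatorname{tr}V\ge\alpha d$ and $\mathbb E\|\delta(V)\|^2\le\beta d$.*

*Then every measurable function $\widehat y$ of $(X,AA^\top,WA^\top,\omega)$ satisfies*

$$
\mathbb E(\widehat y-x_1)^2\ \ge\ \frac{\alpha^2}{\beta+m\gamma/d}.
$$

The theorem gives the learner the whole training matrix $X$, and therefore the labels. Condition 2 says that the Fisher information of one neuron's preactivations $Aw$, summed over the $d$ directions, is at most $\gamma$. For Gaussian weights it follows from condition 1 with $S=0$, because $V^\top w$ is then independent of $Aw$ given $A$. The proof is a version of the van Trees argument (Gill and Levit, 1995).

*Proof of Theorem 1.* We may fix $\omega$ and assume that the risk $\mathcal R$ is finite. Smooth compactly supported functions are dense in $L^2$ of any Borel probability measure on a Euclidean space. So we may also assume that $\widehat y$ is such a function of $(X,AA^\top,Aw^{(1)},\dots,Aw^{(m)})$.

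Swapping columns $1$ and $i$ in both $A$ and $W$ preserves their joint law and leaves $AA^\top$ and $WA^\top$ unchanged. Applying $\widehat y$ after this swap gives an estimator $\widehat x_i$ of $x_i$ of the same form and with the same risk. Thus $\mathbb E\|\widehat x-x\|^2=d\mathcal R$.

Replace $S$ by its conditional expectation $S(A,w)$ given $(A,w)$, and put $S^{(k)}=S(A,w^{(k)})$. Given $A$, these vectors are independent. They are also centered, by condition 2 with $g=1$.

Let $v_i$ be column $i$ of $V$. By condition 1, the derivative of $AA^\top$ as $x$ moves along $v_i$ is zero. The derivative of $Aw^{(k)}$ is $(v_i^\top w^{(k)})e_N$. We integrate by parts in $x$, and then apply condition 2 to each neuron with the others held fixed. This gives

$$
\mathbb E\big[(x_i-\widehat x_i)\,\delta(V)_i\big]
=\mathbb E\big[v_i^\top\nabla_x(x_i-\widehat x_i)\big]
=\mathbb EV_{ii}-\sum_{k\in[m]}\mathbb E\big[S_i^{(k)}\widehat x_i\big].
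$$

Since $\mathbb E[S_i^{(k)}x_i]=0$, summing over $i$ yields

$$
\mathbb E\operatorname{tr}V=\mathbb E\Big[(x-\widehat x)^\top\Big(\delta(V)-\sum_{k\in[m]}S^{(k)}\Big)\Big].
$$

The $m+1$ terms in the second factor are orthogonal in $L^2$. The Cauchy–Schwarz inequality now gives $\alpha^2d^2\le d\mathcal R\,(\beta d+m\gamma)$. ∎

### 2.3 Approximate invariance via cumulant matching

Given $A$, the cumulant tensor of order $r+1$ of $Aw$ is $\kappa_{r+1}\sum_ja_j^{\otimes(r+1)}$. Its derivative as $x$ moves along $v$ vanishes whenever $\sum_jv_ja_j^{\otimes r}=0$. We therefore require

$$
\|V\|_{\rm op}\le1,\qquad \sum_{j\in[d]}V_{ji}\,a_j^{\otimes r}=0\quad\text{for all }i\in[d],\ r\in[\ell]. \tag{4}
$$

The case $r=1$ is condition 1 of Theorem 1. Throughout, $\ell<L$ are positive integers such that

$$
\kappa_{r+1}=0\quad\text{for all }\ell<r<L. \tag{5}
$$

This is no restriction when $L=\ell+1$. Under (4) and (5), the first cumulant of $Aw$ that can change has order $L+1$.

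The next proposition turns this observation into a bound on Fisher information. It is stated for $\nu_\sigma=\nu*\mathcal N(0,\sigma^2)$ with $\sigma=d^{-L-5}$. This slight smoothing leaves the cumulants of order at least three unchanged, and we remove it when proving Theorem 2.

**Proposition 1.** *Assume (I1), (I2) and (5), and let the entries of $W$ have law $\nu_\sigma$. There are $c,C$ depending only on $(\nu,L)$ such that, if $n\le cd$, every $V$ obeying (4) satisfies condition 2 of Theorem 1 with $\gamma=C(n/d)^L$.*

Requirement (4) places $O(n^\ell)$ linear constraints on each direction in $\mathbb R^d$. When $n^\ell$ is small compared with $d$, almost all directions remain available.

**Proposition 2.** *There are $c,C$ depending only on $\ell$ such that, if $n^\ell\le cd$, some regular $V$ obeys (4) and satisfies condition 3 of Theorem 1 with*

$$
\alpha=1-Cn^\ell/d,\qquad \beta=1+C\sqrt{n^\ell/d}.
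$$

## 3 Optimal sample complexities

### 3.1 Learning a single feature

In this subsection $f(x)=x_1$, and the risk of a learner is $\mathbb E(\widehat y-x_1)^2$. Predicting zero has risk $1$. The results of Section 2 give the following lower bound.

**Theorem 2.** *Assume (I1), (I2) and (5). There is $C=C(\nu,L)$ such that, for all $n,m,d\ge1$, every dense learner of width $m$ satisfies*

$$
\mathbb E(\widehat y-x_1)^2\ \ge\ 1-C\sqrt{\frac{n^\ell}{d}}-C\,\frac md\Big(\frac nd\Big)^L .
$$

To see how a network can use a nonzero cumulant, let $K$ be the cumulant generating function of $\nu$. For $v\in\mathbb R^d$ and small $t$, independence of the weights gives

$$
\frac{\mathbb E[w\,e^{t\,w^\top v}]}{\mathbb E\,e^{t\,w^\top v}}=\big(K'(tv_1),\dots,K'(tv_d)\big)^\top. \tag{6}
$$

The left side is the infinite-width limit of softmax pooling over the neurons. The right side acts on $v$ coordinate by coordinate, and it is nonlinear unless $\nu$ is Gaussian. Its $r$th derivative at $t=0$ has coordinates $\kappa_{r+1}v_j^r$, which emphasizes the largest coordinate of $v$.

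Accordingly, for $r\ge2$ with $\kappa_{r+1}\ne0$, we use the network

$$
F(z;u)=\sum_{k\in[m]}\Big\{\frac{(d/n)^{r/2}}{\kappa_{r+1}}\,\Psi_k(u)+\frac{u_k}{m\sqrt{nd}}\Big\}z_k,
\qquad
\Psi_k(u)=\frac{\partial^r}{\partial t^r}\,\frac{e^{tu_k}}{\sum_{k'}e^{tu_{k'}}}\bigg|_{t=0}. \tag{7}
$$

Here $z=Wx$, and $u\in\mathbb R^m$ is initialized at zero. This is a two-layer linear network whose output weights are polynomials in $u$.

**Theorem 3.** *Assume (I1), and train by one gradient step on the loss $\frac12\sum_i(F-y_i)^2$.*

1. *For every $m\ge1$, some linear network has risk at most $(d+2)/n$.*
2. *If $r\ge2$, $\kappa_{r+1}\ne0$ and $n\le d$, the network (7) with step size $m$ has risk at most*
$$
C\Big\{\frac1n+\frac d{n^r}+\frac dm\Big(\frac dn\Big)^r\Big\},\qquad C=C(\nu,r).
$$

Let $\mathcal K=\{r\ge1:\kappa_{r+1}\ne0\}$. This set contains $1$. It is infinite whenever $\nu$ is not Gaussian, because a cumulant generating function cannot be a polynomial of degree greater than two (Marcinkiewicz, 1939). The next corollary therefore covers every polynomial width.

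**Corollary 1.** *Assume (I1) and (I2), and let $\ell<L$ be consecutive elements of $\mathcal K$. Suppose that $m\le d^L$, and also that $m\ge d^\ell$ if $\ell>1$. Define $n_*$ by (2). For every $\varepsilon\in(0,1)$ there are $c,C$ depending only on $(\nu,L,\varepsilon)$ such that:*

1. *If $n\le cn_*$, every dense learner of width $m$ has risk at least $1-\varepsilon$.*
2. *If $n\ge Cn_*$, some network of width $m$ has risk at most $\varepsilon$ after one gradient step.*

**Example 1.** Suppose that $\nu$ matches exactly the first $L\ge2$ Gaussian moments. Then $n_*=\min\{d,\ d(d/m)^{1/L}\}$ for $m\le d^L$. Matching more moments slows the decay of the $\Omega(d)$ bound with the width, but no finite number of matched moments stops it.

**Example 2.** For the standardized uniform law, the odd cumulants vanish and $\kappa_{2k}=12^kB_{2k}/(2k)\ne0$, where $B_{2k}$ is a Bernoulli number. Thus $\mathcal K=\{1,3,5,\dots\}$, which gives Table 1. On the plateau $d^3\le m\le d^{13/3}$, the network is wide enough to use the fourth cumulant. That cumulant supplies only $O(n^3)$ equations for the $d$ coordinates of $x$, and the sixth cumulant is still too noisy to improve on it.

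### 3.2 Separation from convolutional networks

Let $d$ be even, and let $D$ be the diagonal matrix with $d/2$ entries $+1$ followed by $d/2$ entries $-1$. The task of Li et al. (2021) is

$$
f(x)=\operatorname{sign}q(x),\qquad q(x)=\frac{x^\top Dx}{\sqrt{2d}}. \tag{8}
$$

They prove that every rotation invariant learner needs $\Omega(d^2)$ examples to reach a certain constant classification error, while a two-layer convolutional network needs $O(1)$.

**Theorem 4.** *Let $\nu$ be non-Gaussian and satisfy (I1). For the target (8):*

1. *For every $\varepsilon>0$ there is $C=C(\nu,\varepsilon)$ with the following property. If $d\ge C$, $m\ge Cd$ and $n\ge Cd$, some smooth network of width $m$ has expected classification error at most $\varepsilon$ after one pass of stochastic gradient descent on the square loss.*
2. *If $d$ is large enough and $n\le d/200$, every dense learner of any width has expected classification error greater than $1/10$.*

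Once $n\ge d$, the preactivations determine $W$ up to a change of basis. The rows of $W$ have independent non-Gaussian coordinates, so independent component analysis (Comon, 1994) identifies the coordinate axes approximately. If computation is unrestricted, $O(d)$ rows suffice for this; see Auddy and Yuan (2023) for results of that kind. Only the $d$ signs on the diagonal of $D$ then remain to be learned from the labels.

## 4 Discussions

The two classical consequences of rotation invariance respond differently to a non-Gaussian initialization. The linear bound for a single feature persists at width $O(d)$ and then weakens at the rate (2). The quadratic bound for the task (8) fails already at width $O(d)$.

The networks in our upper bounds are designed for their tasks, and the one in Theorem 4 is not claimed to be computationally efficient. They settle what can be proved for all architectures, which is the generality of the earlier lower bounds. They do not show that a standard ReLU network exploits its initialization in the same way. Any stronger lower bound for such a network must use properties of its upper layers.

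Our analysis assumes Gaussian inputs, and Theorem 2 excludes discrete initializations. Updates that treat the coordinates of the input layer separately, such as Adam, fall outside (3).

## References

Abbe, E. and Boix-Adserà, E. (2022). On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*.

Abbe, E., Cornacchia, E., Hązła, J. and Kougang-Yombi, D. (2025). Learning high-degree parities: the crucial role of the initialization. *ICLR*.

Abbe, E. and Sandon, C. (2020). On the universality of deep learning. *NeurIPS*.

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. Preprint.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.* 21.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.

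Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields* 72.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

Bobkov, S. G. (2024). Fisher-type information involving higher order derivatives. Preprint.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.

Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55.

Dereziński, M. and Warmuth, M. K. (2014). The limits of squared Euclidean distance regularization. *NeurIPS*.

Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Math.* 256.

Ghosh, A., Yu, B., Warmuth, M. K. and Bartlett, P. (2026). Hard labels sampled from sparse targets mislead rotation invariant algorithms. *ICML*. arXiv:2603.20967.

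Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Glorot, X. and Bengio, Y. (2010). Understanding the difficulty of training deep feedforward neural networks. *AISTATS*.

Li, Z., Zhang, Y. and Arora, S. (2021). Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*. arXiv:2010.08515.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44.

Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*.

Warmuth, M. K., Kotłowski, W. and Amid, E. (2021). A case where a spindly two-layer linear network decisively outperforms any neural network with a fully connected input layer. *ALT*. arXiv:2010.08625.

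Warmuth, M. K., Kotłowski, W., Jones, M. and Amid, E. (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

---

# Supplementary Material

Section A proves the two propositions. Section B treats the single feature, and Section C treats the convolutional task. Symbols introduced inside a proof apply to that proof only.

## A Proofs for Section 2.3 (cumulant matching)

### A.1 Proof of Proposition 1

Here the coordinates of $w$ have law $\nu_\sigma$. Its cumulants are $\widetilde\kappa_2=1+\sigma^2$ and $\widetilde\kappa_r=\kappa_r$ for $r\neq2$. Since $1\le n\le cd$, choosing $c$ small also makes $d$ large.

The first lemma is a cumulant expansion (Barbour, 1986) with an $L^2$ remainder. It is obtained as in the construction of Stein kernels by Courtade et al. (2019) and Fathi (2021).

**Lemma 1.** *Let $\xi\sim\nu_\sigma$. There is a function $\tau$ with $\mathbb E\tau(\xi)^2\le C$ such that, for every smooth $h$ whose derivatives have polynomial growth,*

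$$
\mathbb E[\xi h(\xi)]=\sum_{r=1}^{L-1}\frac{\widetilde\kappa_{r+1}}{r!}\,\mathbb Eh^{(r)}(\xi)+\mathbb E\big[\tau(\xi)h^{(L)}(\xi)\big].
$$

*Proof.* Let $\Lambda(h)$ be the left side minus the sum. The moment–cumulant recursion

$$
\mathbb E\xi^{s+1}=\sum_{r=0}^s\binom sr\widetilde\kappa_{r+1}\,\mathbb E\xi^{s-r},
$$

together with $\widetilde\kappa_1=0$, shows that $\Lambda$ vanishes on polynomials of degree less than $L$. Subtracting such a polynomial from $h$, we may assume that $\mathbb Eh^{(r)}(\xi)=0$ for $0\le r<L$. This changes neither $\Lambda(h)$ nor $h^{(L)}$.

By tensorization, $\nu_\sigma$ has Poincaré constant at most $C_P+\sigma^2\le C_P+1$. Iterating the Poincaré inequality gives

$$
\mathbb E\,h^{(r)}(\xi)^2\le(C_P+1)^{L-r}\,\mathbb E\,h^{(L)}(\xi)^2,\qquad 0\le r<L.
$$

Hence $|\Lambda(h)|\le C\|h^{(L)}\|_{L^2(\nu_\sigma)}$. So $h^{(L)}\mapsto\Lambda(h)$ is a well-defined bounded linear functional on a subspace of $L^2(\nu_\sigma)$, and the Riesz representation theorem provides $\tau$. ∎

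The second lemma removes one derivative by integrating by parts in a block of weights. The uniform law has infinite Fisher information, so we integrate only against a smooth mixture component. This splitting device is used, for example, by Bally and Caramellino (2016).

A density of bounded variation is bounded away from zero on some interval. We can therefore write $\nu=\vartheta\mu_1+(1-\vartheta)\mu_0$, where $\vartheta\in(0,1)$, both components are probability measures, and $\mu_1$ has finite Fisher information $J$. Generate each $w_j$ independently by drawing $\iota_j\sim\mathrm{Bernoulli}(\vartheta)$ and then $w_j\sim\mu_{\iota_j}*\mathcal N(0,\sigma^2)$.

For $B\subset[d]$, write $A_B$ and $w_B$ for the corresponding columns and coordinates. We work on the almost sure event that every $N$ columns of $A$ are linearly independent.

**Lemma 2.** *Let $B\subset[d]$ have $\lfloor(d-1)/(L+1)\rfloor$ elements. There is a random vector $Z_B\in\mathbb R^N$, depending only on $(a_j,w_j,\iota_j)_{j\in B}$, such that $\mathbb E Z_BZ_B^\top\preceq(C/d)I_N$ and*

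$$
\mathbb E\big[\nabla g(z+A_Bw_B)\mid A\big]=\mathbb E\big[Z_B\,g(z+A_Bw_B)\mid A\big]
$$

*for all $z\in\mathbb R^N$ and $g\in C_b^\infty(\mathbb R^N)$.*

*Proof.* Given $\iota_j$, the variable $w_j$ has a smooth positive density. Let $\rho_j$ be minus its logarithmic derivative at $w_j$. Given $\iota$, the $\rho_j$ are independent and centered, and

$$
\mathbb E[\partial_jh(w)\mid\iota]=\mathbb E[\rho_jh(w)\mid\iota]\quad\text{for }h\in C_b^\infty(\mathbb R^d).
$$

Convolution does not increase Fisher information. Thus $\mathbb E[\rho_j^2\mid\iota]\le\sigma^{-2}$ always, and $\mathbb E[\rho_j^2\mid\iota]\le J$ when $\iota_j=1$.

Let $T=\{j\in B:\iota_j=1\}$ if this set has at least $\vartheta|B|/2$ elements, and let $T=B$ otherwise. By the Chernoff bound, the second case has probability at most $e^{-\vartheta|B|/8}$. For $c$ small we have $N+1\le\vartheta|B|/4$. Define

$$
Z_B=(A_TA_T^\top)^{-1}A_T\,\rho_T .
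$$

The gradient of $g(z+A_Bw_B)$ with respect to $w_T$ is $A_T^\top\nabla g$. Integration by parts given $(A,\iota)$ therefore yields the stated identity.

Moreover, $\mathbb E[Z_BZ_B^\top\mid A,\iota]\preceq J_T(A_TA_T^\top)^{-1}$, where $J_T=J$ in the first case and $J_T=\sigma^{-2}$ in the second. The set $T$ is independent of $A$, so the inverse Wishart formula gives $\mathbb E[(A_TA_T^\top)^{-1}\mid\iota]=I_N/(|T|-N-1)$. Since $\sigma^{-2}$ is polynomial in $d$,

$$
\mathbb EZ_BZ_B^\top\preceq\frac4{\vartheta|B|}\big(J+\sigma^{-2}e^{-\vartheta|B|/8}\big)I_N\preceq\frac CdI_N. \qquad ∎
$$

We now prove the proposition. Fix $j\in[d]$ and $g\in C_b^\infty(\mathbb R^N)$. Lemma 1, applied in the variable $w_j$, and (5) give

$$
\begin{aligned}
\mathbb E[w_j\,\partial_Ng(Aw)\mid A]
={}&\sum_{r=1}^{\ell}\frac{\widetilde\kappa_{r+1}}{r!}\Big\langle a_j^{\otimes r},\ \mathbb E[\nabla^r\partial_Ng(Aw)\mid A]\Big\rangle\\
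&+\mathbb E\big[\tau(w_j)\,(a_j^\top\nabla)^L\partial_Ng(Aw)\mid A\big].
\end{aligned}\tag{A.1}
$$

The last term contains $L+1$ derivatives. We assign each to a separate independent block, as in the convolution bounds for higher-order Fisher information of Bobkov (2024). Choose disjoint blocks $B_0,\dots,B_L\subset[d]\setminus\{j\}$ of the size in Lemma 2, and put

$$
R_j=\tau(w_j)\,(e_N^\top Z_{B_0})\prod_{s=1}^L(a_j^\top Z_{B_s}).
$$

Apply Lemma 2 to one block at a time, conditioning on the variables outside that block. The factors produced earlier are constant under this conditioning. It follows that the last term of (A.1) equals $\mathbb E[R_j\,g(Aw)\mid A]$.

Multiply (A.1) by $V_{ji}$ and sum over $j$. The tensors $\mathbb E[\nabla^r\partial_Ng(Aw)\mid A]$ do not depend on $j$, so (4) cancels the first line. This is the identity in condition 2 with $S=V^\top R$.

Finally, $a_j,w_j,Z_{B_0},\dots,Z_{B_L}$ are independent. Therefore

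$$
\mathbb ER_j^2\le C\,d^{-L-1}\,\mathbb E\|a_j\|^{2L}\le C\,n^Ld^{-L-1}.
$$

Since $\|V\|_{\rm op}\le1$, we obtain $\mathbb E\|S\|^2\le\sum_j\mathbb ER_j^2\le C(n/d)^L$. ∎

### A.2 Proof of Proposition 2

We use two published inequalities. In both, $C_0$ is a universal constant.

- (Oliveira, 2016.) Let $\varphi_1,\dots,\varphi_d\in\mathbb R^M$ be i.i.d., with $\mathbb E\varphi_1\varphi_1^\top=I_M$ and $\mathbb E(u^\top\varphi_1)^4\le\mathsf h^2$ for all unit vectors $u$. For $t>0$, with probability at least $1-2e^{-t}$,
$$
\lambda_{\min}\Big(\frac1d\sum_j\varphi_j\varphi_j^\top\Big)\ge1-C_0\,\mathsf h\sqrt{(M+t)/d}. \tag{A.2}
$$
- (Tropp, 2016.) For independent positive semidefinite $M\times M$ matrices $T_j$,
$$
\mathbb E\Big\|\sum_jT_j\Big\|_{\rm op}\le2\Big\|\sum_j\mathbb ET_j\Big\|_{\rm op}+C_0\log(2M)\,\mathbb E\max_j\|T_j\|_{\rm op}. \tag{A.3}
$$

**Construction of $V$.** Let $\varphi:\mathbb R^N\to\mathbb R^M$ list the orthonormal Hermite polynomials of total degree at most $\ell$. Here $M=\binom{N+\ell}{\ell}\le(3n)^\ell$. Put $\varphi_j=\varphi(a_j)$ and $\dot\varphi_j=\partial_N\varphi(a_j)$, and let $\Phi,\dot\Phi\in\mathbb R^{d\times M}$ have these vectors as rows. When $\Phi$ has full column rank, set

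$$
\Phi^+=(\Phi^\top\Phi)^{-1}\Phi^\top,\qquad \Pi=\Phi\Phi^+,\qquad Q=I_d-\Pi .
$$

Let $\zeta$ equal $0$ on $(-\infty,1/4]$, equal $1$ on $[1/2,\infty)$, and be linear in between. Define

$$
\chi=\zeta\big(\lambda_{\min}(\Phi^\top\Phi)/d\big),\qquad V=\chi Q,
$$

with $V=0$ when $\chi=0$.

Where $\chi>0$ we have $\|\Phi^+\|_{\rm op}^2\le4/d$, so $V$ is regular. The projection $Q$ annihilates the vector $(p(a_j))_{j\in[d]}$ for every polynomial $p$ of degree at most $\ell$. This gives (4), and in particular $Qx=0$.

**The trace.** By Gaussian hypercontractivity, (A.2) applies with $\mathsf h=3^\ell$. For $c$ small it gives $\mathbb P(\chi<1)\le2e^{-c'd}$ with $c'=c'(\ell)>0$. Thus

$$
\mathbb E\operatorname{tr}V=(d-M)\,\mathbb E\chi\ge d-Cn^\ell.
$$

**The divergence.** Since $V$ is symmetric and $Qx=0$,

$$
\delta(V)=\chi\sum_j\frac{\partial\Pi}{\partial x_j}e_j-Q\nabla_x\chi .
$$

Only row $j$ of $\Phi$ depends on $x_j$, and $\partial\Phi/\partial x_j=e_je_j^\top\dot\Phi$. Put $H=\dot\Phi\Phi^+$. Differentiating the projection gives

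$$
\frac{\partial\Pi}{\partial x_j}=Qe_je_j^\top H+H^\top e_je_j^\top Q.
$$

Let $h,\pi\in\mathbb R^d$ be the diagonals of $H$ and $\Pi$. Using $x=\Pi x=(\Phi^+)^\top\Phi^\top x$, we get

$$
\sum_j\frac{\partial\Pi}{\partial x_j}e_j-x
=Qh+(\Phi^+)^\top\Big\{\sum_j(\dot\varphi_j-x_j\varphi_j)-\dot\Phi^\top\pi\Big\}. \tag{A.4}
$$

The orthonormal univariate Hermite polynomials satisfy $\mathsf H_k'=\sqrt k\,\mathsf H_{k-1}$ and $t\mathsf H_k-\mathsf H_k'=\sqrt{k+1}\,\mathsf H_{k+1}$. We use these identities to bound the three terms of (A.4).

First, $\mathbb E\dot\varphi_j\dot\varphi_j^\top$ is diagonal with entries at most $\ell$. Hence

$$
\mathbb E\chi^2\|h\|^2\le\mathbb E\chi^2\|H\|_F^2\le(4/d)\,\mathbb E\|\dot\Phi\|_F^2\le4\ell M.
$$

Second, the vectors $\dot\varphi_j-x_j\varphi_j$ are independent and centered, with mean square norm at most $(\ell+1)M$. Their sum has mean square norm at most $(\ell+1)Md$.

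Third, $\|\pi\|^2\le\sum_j\pi_j=M$. Only $\binom{N+\ell-1}{\ell-1}\le Cd^{1-1/\ell}$ coordinates of $\dot\varphi_j$ are not identically zero, and each has moments bounded in terms of $\ell$ and the order of the moment. Consequently,

$$
\mathbb E\max_j\|\dot\varphi_j\|^2\le\big(d\,\mathbb E\|\dot\varphi_1\|^{4\ell}\big)^{1/(2\ell)}\le Cd^{1-1/(2\ell)}.
$$

Inequality (A.3) now gives $\mathbb E\|\dot\Phi\|_{\rm op}^2\le Cd$, so $\mathbb E\|\dot\Phi^\top\pi\|^2\le CMd$.

Since $\chi^2\|\Phi^+\|_{\rm op}^2\le4/d$, the right side of (A.4) multiplied by $\chi$ has mean square norm at most $CM$.

It remains to control the cutoff. The gradient $\nabla_x\chi$ vanishes almost everywhere on $\{\chi=1\}$, and $|\partial\chi/\partial x_j|\le8\|\varphi_j\|\|\dot\varphi_j\|/d$. By the Cauchy–Schwarz inequality,

$$
\mathbb E\|\nabla_x\chi\|^2\le CM^2e^{-c'd/2}\le C.
$$

Combining these bounds with $\mathbb E\|x\|^2=d$ gives $(\mathbb E\|\delta(V)\|^2)^{1/2}\le\sqrt d+C\sqrt M$. This is the claimed value of $\beta$. ∎

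## B Proofs for Section 3.1 (single feature)

### B.1 Proof of Theorem 2

We may assume that $n^\ell\le cd$ and $m\le d^{L+1}$, because otherwise the bound is negative for large $C$. If the weights have law $\nu_\sigma$, then Theorem 1 and Propositions 1 and 2 show that every dense learner has risk at least

$$
\frac{(1-Cn^\ell/d)^2}{1+C\sqrt{n^\ell/d}+C(m/d)(n/d)^L}\ \ge\ 1-C'\sqrt{\frac{n^\ell}d}-C'\,\frac md\Big(\frac nd\Big)^L. \tag{B.1}
$$

Now take a dense learner under $\nu$, and clip its output to $[-d,d]$. Clipping increases the risk by at most $4\mathbb E[x_1^2\mathbf 1\{|x_1|>d\}]\le12/d^2$. After clipping, the conditional risk given $W$ is at most $4d^2$.

By (I2), shifting the density of $\nu$ by $t$ changes it by at most $C|t|$ in $L^1$. Thus $\nu$ and $\nu_\sigma$ are within $C\sigma$ in total variation. Changing the law of all $md$ weights from $\nu$ to $\nu_\sigma$ therefore changes the clipped risk by at most $Cmd^3\sigma\le C/d$. Both errors are absorbed by the term $C'\sqrt{n^\ell/d}$ in (B.1). ∎

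### B.2 Proof of Theorem 3

For part 1, take $F(z)=sz_1$ with step size $1/(s^2n)$. After one step, the coefficient vector of the network is

$$
X^\top y/n+s(I_d-X^\top X/n)w^{(1)}.
$$

As $s\to0$, the risk tends to $\mathbb E\|X^\top Xe_1/n-e_1\|^2=(d+1)/n$. A small enough $s>0$ proves the claim.

**The gradient step.** For part 2, each $\Psi_k$ is a homogeneous polynomial of degree $r\ge2$. At $u=0$ we therefore have $F=0$, $\nabla_zF=0$ and $\nabla_uF=z/(m\sqrt{nd})$. The step leaves $W$ unchanged and sets

$$
u=Wv,\qquad v=X^\top y/\sqrt{nd}.
$$

The trained network is $x\mapsto b^\top x$, with

$$
b=\frac{(d/n)^{r/2}}{\kappa_{r+1}}\,W^\top\Psi(Wv)+\frac{W^\top Wv}{m\sqrt{nd}}. \tag{B.2}
$$

Its risk is $\mathbb E\|b-e_1\|^2$.

**Error from the finite sample.** Let $G=\|y\|^2/n$, so that $nG$ is chi-square with $n$ degrees of freedom. Then $\sqrt{d/n}\,v_1=G$. Given $y$, the variables $\sqrt{d/n}\,v_j$ for $j\ge2$ are i.i.d. $\mathcal N(0,G/n)$. Writing $v^{\circ r}$ for the coordinatewise power, we obtain

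$$
\mathbb E\big\|(d/n)^{r/2}v^{\circ r}-e_1\big\|^2
=\mathbb E(G^r-1)^2+(d-1)(2r-1)!!\,\frac{\mathbb EG^r}{n^r}
\le\frac Cn+\frac{Cd}{n^r}. \tag{B.3}
$$

The same description gives $\mathbb E\|v\|^{2r}\le C$, because $n\le d$.

**Error from the finite width.** We claim that, for every fixed $v$,

$$
\mathbb E_W\big\|W^\top\Psi(Wv)-\kappa_{r+1}v^{\circ r}\big\|^2\le C\,\|v\|^{2r}\,d/m. \tag{B.4}
$$

By homogeneity we may take $\|v\|=1$. Put $U=w^\top v$, and let $\widehat{\mathbb E}$ denote the average over the $m$ neurons. The Leibniz rule gives

$$
W^\top\Psi(Wv)=\frac{\partial^r}{\partial t^r}\frac{\widehat{\mathbb E}[we^{tU}]}{\widehat{\mathbb E}e^{tU}}\bigg|_{t=0}
=\sum_{s=0}^rp_s\big(\widehat{\mathbb E}U,\dots,\widehat{\mathbb E}U^r\big)\,\widehat{\mathbb E}[U^sw],
$$

where the polynomials $p_s$ depend only on $r$. By (6), the same expression with $\mathbb E$ in place of $\widehat{\mathbb E}$ equals $\kappa_{r+1}v^{\circ r}$.

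Rosenthal's inequality bounds each moment of $U$ uniformly in $v$ and $d$. It also shows that the empirical moments of $U$ are within $C_p/\sqrt m$ of their means in every $L^p$. Hence each empirical coefficient $p_s$ is bounded in $L^4$ and is within $C/\sqrt m$ of its population value in $L^2$.

Next, $\mathbb E\|U^sw\|^4\le Cd^2$. Expanding the fourth power of a sum of independent centered vectors gives

$$
\mathbb E\big\|\widehat{\mathbb E}[U^sw]-\mathbb E[U^sw]\big\|^4\le Cd^2/m^2.
$$

Also $\|\mathbb E[U^sw]\|^2\le\mathbb EU^{2s}\le C$ by Bessel's inequality. The triangle and Hölder inequalities now give (B.4).

Finally, the last term of (B.2) has mean square norm at most $\mathbb E[(w^\top v)^2\|w\|^2]/(nd)\le C/n$. Together with (B.3) and (B.4), this proves part 2. ∎

### B.3 Proof of Corollary 1

If $n\le cn_*$, then $n^\ell/d\le c^\ell$ and $(m/d)(n/d)^L\le c^L$. Part 1 follows from Theorem 2.

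For part 2, note that $m\le d^L$ implies $d(d/m)^{1/L}\ge d^{1/L}$, so $n_*\ge1$. Let $C_1>1$ be large and put $n_0=\lceil C_1n_*\rceil$. If $n_0>d$, then $n_*>d/(C_1+1)$, and part 1 of Theorem 3 suffices when $C$ is large.

Otherwise, take the gradient step on $n_0$ of the examples and apply part 2 of Theorem 3 as follows.

- If $n_*=d(d/m)^{1/L}$, use $r=L$. Both $d/n_0^L$ and $(d/m)(d/n_0)^L$ are at most $C_1^{-L}$.
- If $n_*=d^{1/\ell}$, then $n_0\le d$ forces $\ell\ge2$, and we use $r=\ell$. Since $m\ge d^\ell$, both $d/n_0^\ell$ and $(d/m)(d/n_0)^\ell$ are at most $C_1^{-\ell}$.

In both cases $1/n_0\le1/C_1$, so the risk is at most $\varepsilon$ for large $C_1$. ∎

## C Proofs for Section 3.2 (convolutional task)

### C.1 Proof of Theorem 4: upper bound

**Recording the preactivations.** We first reduce the problem to constructing a measurable classifier. The idea of emulating an algorithm by gradient descent is due to Abbe and Sandon (2020), and we need only a simple form of it.

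Let $\theta=(p_1,\dots,p_n,s)$, with $p_t\in\mathbb R^m$ and $s\in\mathbb R^n$, be initialized at zero. Let $\zeta$ be smooth, supported in $(-1/2,1/2)$, and equal to $1$ near $0$. For a smooth function $G$, define

$$
F(z;\theta)=\sum_{t=1}^n\zeta\big(\|s\|^2-t+1\big)\,(p_t^\top z+s_t)+\zeta\big(\|s\|^2-n\big)\,G(z,\theta).
$$

Run one pass with step size $1$ on the loss $\frac12(F-y_t)^2$. Suppose that before step $t$ we have $\|s\|^2=t-1$, $p_t=0$ and $s_t=0$. Near the current parameters, $F$ then equals $p_t^\top z+s_t$, so $F=0$ and $\nabla_zF=0$. The step sets $p_t=y_tWX_t$ and $s_t=y_t\in\{\pm1\}$, and it changes nothing else. The same hypothesis therefore holds before step $t+1$.

After the pass, $W$ is unchanged, $\theta$ determines $(WX^\top,y)$, and the network outputs $G(Wx,\theta)$. Smooth functions are dense in $L^2$. So the sign of the output can be made to agree, with probability arbitrarily close to one, with any measurable classifier based on $(WX^\top,y,Wx)$. We now construct such a classifier.

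**Recovering the axes.** Fix $r\ge3$ with $\kappa_r\ne0$, and fix a small $\eta>0$. Below, $C$ depends only on $\nu$ and $r$. For $i\in[r]$, let $g_i(t)$ be the $i$th power of the clipping of $t$ to $[-1/\eta,1/\eta]$. By ignoring neurons, we may take $m=\lceil C_1d\rceil$ with $C_1=C_1(\nu,\eta)$. Let $\mathcal E$ be the event that

$$
\|W^\top W/m-I_d\|_{\rm op}<\eta,\qquad
\max_{i\in[r]}\sup_{\|u\|\le2}\Big|\frac1m\sum_kg_i(u^\top w^{(k)})-\mathbb Eg_i(u^\top w)\Big|<\eta .
$$

For i.i.d. standardized entries with finite fourth moment, the extreme eigenvalues of $W^\top W/m$ converge to $(1\pm C_1^{-1/2})^2$ as $d\to\infty$ (Bai and Yin, 1993). Each $g_i$ is $r\eta^{1-r}$-Lipschitz and vanishes at zero. Symmetrization and contraction therefore bound the mean of each supremum by $8r\eta^{1-r}\sqrt{d/m}$. Hence $\mathbb P(\mathcal E)\ge1-\eta$ when $C_1$ and $d$ are large.

Since $n\ge d$, the matrix $WX^\top$ almost surely has the same column space $\mathcal W$ as $W$. Call an $m\times d$ matrix $\widetilde W$ with columns in $\mathcal W$ *acceptable* if

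$$
\|\widetilde W^\top\widetilde W/m-I_d\|_{\rm op}<\eta,\qquad
\max_{i\in[r],\,j\in[d]}\Big|\frac1m\sum_kg_i(\widetilde W_{kj})-\mathbb Eg_i(w_1)\Big|<\eta .
$$

These conditions are open, and on $\mathcal E$ they hold for $W$ itself. Enumerate the rational $m\times d$ matrices, project their columns onto $\mathcal W$, and take the first acceptable result. If there is none, predict $+1$. This choice of $\widetilde W$ is measurable and depends only on $\mathcal W$.

On $\mathcal E$, write $\widetilde W=WB$. The two spectral conditions give $\|B^\top B-I_d\|_{\rm op}\le3\eta$. Let $u$ be a column of $B$. Then $\|u\|\le2$, and

$$
|\mathbb Eg_i(u^\top w)-\mathbb Eg_i(w_1)|\le2\eta\quad\text{for all }i\in[r],
$$

where the expectation is over an independent row $w$. Clipping changes each of these moments by at most $C\eta$, because the moments of $u^\top w$ up to order $r+1$ are uniformly bounded. Thus the first $r$ moments of $u^\top w$ are within $C\eta$ of those of $\nu$, and so is its $r$th cumulant $\kappa_r\sum_ju_j^r$. It follows that

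$$
1-C\eta\le\sum_ju_j^r\le\|u\|^2\max_j|u_j|^{r-2}\le(1+3\eta)\max_j|u_j|^{r-2}.
$$

So $u$ is within $C\sqrt\eta$ of a signed basis vector. Distinct columns have inner product at most $3\eta$ in absolute value, so for small $\eta$ they correspond to distinct coordinates. Hence $\|B-P\|_F\le C\sqrt{\eta d}$ for a signed permutation matrix $P$. The matrix $E=B^{-1}$ then satisfies

$$
\|E\|_{\rm op}\le2,\qquad \|E-P^\top\|_F=\|E(P-B)P^\top\|_F\le C\sqrt{\eta d}. \tag{C.1}
$$

The learner can compute $Ex=\widetilde W^+Wx$, and likewise $EX_i$ for each training input.

**Learning the signs.** Define $\psi(x)\in\mathbb R^d$ by $\psi_j(x)=(Ex)_j^2/\sqrt2$. With $n_1=\lfloor n/3\rfloor$, put

$$
\widehat b=\frac1{n_1}\sum_{i\le n_1}y_i\big\{\psi(X_i)-\psi(X_{n_1+i})\big\},\qquad
\widehat q(x)=\widehat b^\top\Big\{\psi(x)-\frac1{n_1}\sum_{i\le n_1}\psi(X_{2n_1+i})\Big\}.
$$

The classifier is $\operatorname{sign}\widehat q(x)$.

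Condition on a matrix $W$ in $\mathcal E$. Then $E$ is fixed and the inputs are still i.i.d. Gaussian. For $u\in\mathbb R^d$,

$$
\operatorname{Var}(u^\top\psi)=\|E^\top\operatorname{diag}(u)E\|_F^2\le16\|u\|^2. \tag{C.2}
$$

In particular, $b=\mathbb E\widehat b$ satisfies $\mathbb E\|\widehat b-b\|^2\le32d/n_1$.

Let $\mu=\mathbb E|q(x)|\le1$. The target $f$ is invariant under sign changes and under permutations within each half, and it changes sign when the halves are swapped. Therefore $\mathbb Ef(x)=0$ and $\mathbb E[f(x)xx^\top]$ is a multiple of $D$. Taking the trace against $D$ shows that the multiple is $\mu\sqrt{2/d}$.

It follows that $b_j=\mu\Delta_{jj}/\sqrt d$, where $\Delta$ is the diagonal part of $EDE^\top$. In particular, $\|b\|\le4$. Since $P^\top DP$ is diagonal, (C.1) gives $\|\Delta-P^\top DP\|_F\le C\sqrt{\eta d}$. A second use of (C.1) gives $\|E^\top\Delta E-D\|_F\le C\sqrt{\eta d}$. Consequently,

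$$
\operatorname{Var}(b^\top\psi-\mu q)=\frac{\mu^2}d\,\|E^\top\Delta E-D\|_F^2\le C\eta .
$$

Now write $\bar\psi$ for the average of $\psi$ over the third part of the sample, so that

$$
\widehat q-\mu q=\big\{b^\top(\psi-\mathbb E\psi)-\mu q\big\}+(\widehat b-b)^\top(\psi-\mathbb E\psi)-\widehat b^\top(\bar\psi-\mathbb E\psi).
$$

The first term is centered. The vector $\widehat b$ is independent of $x$ and $\bar\psi$, so (C.2) bounds the other two terms. For $n\ge 3d$ we obtain $\mathbb E(\widehat q-\mu q)^2\le C(\eta+d/n)$.

Removing the conditioning, the classification error is at most

$$
\eta+\mathbb P(\mu|q|\le t)+C(\eta+d/n)/t^2\qquad\text{for every }t>0.
$$

As $d\to\infty$, $q$ converges in law to $\mathcal N(0,1)$ and $\mu\to\sqrt{2/\pi}$. Choose $t$ small, then $\eta$ small, and then $C_1$, $n/d$ and $d$ large, so that this bound is below $\varepsilon/2$. Approximating the classifier by a smooth $G$ proves part 1. ∎

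### C.2 Proof of Theorem 4: lower bound

Let $s$ be uniform on the vectors in $\{\pm1\}^d$ with zero sum, independently of everything else. Put

$$
q_s(x)=\frac1{\sqrt{2d}}\sum_js_j(x_j^2-1).
$$

Permuting the columns of $A$ and $W$ shows that a dense learner has the same error on every target $\operatorname{sign}q_s$. We may therefore run it on this random target.

Let $g:\mathbb R^d\to\{\pm1\}$ be the learned classifier, and define $\mathsf c_j=\mathbb E_x[g(x)(x_j^2-1)]/\sqrt2$. Bessel's inequality gives $\|\mathsf c\|\le1$, and $\mathbb E_x[gq_s]=\mathsf c^\top s/\sqrt d$.

Given $(X,W,\omega)$, the vector $\mathsf c$ depends on $s$ only through the $n$ binary labels, so it takes at most $2^n$ values. A uniform sign vector has zero sum with probability at least $1/(d+1)$. Hoeffding's inequality and a union bound therefore give

$$
\mathbb E[gq_s]\le\tfrac1{10}+\mathbb P\big(\mathsf c^\top s>\sqrt d/10\big)\le\tfrac1{10}+2^n(d+1)e^{-d/200}.
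$$

For $n\le d/200$, the right side tends to $1/10$ as $d\to\infty$.

If the error were at most $1/10$, then $\mathbb Eq_s^2=1$ and the Cauchy–Schwarz inequality would give

$$
\mathbb E[gq_s]\ge\mathbb E|q_s|-2\sqrt{1/10}\ \longrightarrow\ \sqrt{2/\pi}-2\sqrt{1/10}>0.16 .
$$

The two bounds are incompatible for large $d$, which proves part 2. ∎
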